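\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Total compatible extensions of fuzzy relations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill\rule{2mm}{2mm}\vspace*{5mm}}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for Georgescu's theorem on total $\ast$--compatible extensions in closed upward and arc--receptive classes of fuzzy relations, $\ast$ being a left--continuous t--norm. The proof uses neither the expansion of the transitive closure into paths nor the hypothesis that $\ast$--compatibility is transitive. Her versions of the theorems of Szpilrajn, Hansson and Suzumura therefore hold for every left--continuous t--norm. One more inequality gives, for the same classes, a fuzzy form of Duggan's General Extension Theorem.
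\end{abstract}

\section{Introduction}

Szpilrajn \cite{szpilrajn} showed that every strict partial order lies inside a strict total order. Choice theory relies on several descendants of this result, due to Hansson \cite{hansson}, Suzumura \cite{suzumura}, Dushnik and Miller \cite{dushnik}, and Donaldson and Weymark \cite{donaldson}. Duggan \cite{duggan} derived them all from one theorem on compatible extensions, that is, extensions which retain both weak and strict preferences.

Fuzzy forms of Szpilrajn's theorem go back to Zadeh \cite{zadeh}; see also \cite{bodenhofer}, \cite{hohle}, \cite{stouti}. Georgescu \cite{georgescu} defined $\ast$--compatible extensions for a left--continuous t--norm $\ast$ and carried the existence part of Duggan's theorem over to them. Her proof takes a maximal $\ast$--transitive and $\ast$--compatible extension $Q$ of the given relation $R$, adds an arc, and forms the $\ast$--transitive closure $Q'$. It then has two stages. First, $Q'$ is expanded as a supremum over paths, and the paths are cut at suitable first and last occurrences of the ends of the new arc, to show that $Q'$ is $\ast$--compatible with $Q$. Second, one passes from $Q$ to $R$ by assuming that $\ast$--compatibility is transitive. A separate lemma verifies this assumption for the G\"odel t--norm.

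The purpose of this paper is to replace both stages by the identity
\[
Q'(a,b)\ast R(b,a)=Q(a,b)\ast R(b,a).
\]
Compatibility with $R$ is an upper bound on exactly this product, so it passes from $Q$ to $Q'$ directly. The identity follows from an explicit bound for $Q'$, with no reference to paths.

The ingredients have earlier sources. The maximality argument is that of \cite{szpilrajn}, \cite{duggan} and \cite{georgescu}. The bound for $Q'$ is Szpilrajn's one--arc enlargement written with a t--norm. Such enlargements are familiar for fuzzy orderings (cf.\ \cite{bodenhofer}, \cite{hohle}); for Zadeh's orders the formula and its transitivity appear in Stouti \cite[Lemma 2.2]{stouti}. The observation that a cycle through the new arc $(x,y)$ leads back from $y$ to $x$ is classical for crisp relations and underlies \cite[Proposition 4.17]{georgescu}. Our contribution is to apply it to the enlargement as a whole and to keep the value $0$ that it produces. In \cite{georgescu} this value is weakened to compatibility with $Q$, and that is what makes the second stage necessary.

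Section 2 recalls the theorems of Duggan and Georgescu, and Section 3 fixes the definitions. Section 4 contains the whole proof. The next two sections are supplements: Section 5 treats the particular cases, and Section 6 answers the first open problem of \cite{georgescu}.

\section{Earlier extension theorems}

The terms used in this section are defined in Section 3. Crisp relations are those with values in $\{0,1\}$, and $T(R)$ denotes the transitive closure.

\begin{theorem}[Duggan \cite{duggan}]\label{duggan}
Consider a closed upward and arc--receptive class $\mathcal R$ of crisp relations and a consistent crisp relation $R$ with $T(R)\in\mathcal R$. The total, transitive and compatible extensions of $R$ in $\mathcal R$ have intersection $T(R)$.
\end{theorem}

\begin{theorem}[{Georgescu \cite[Theorem 4.18]{georgescu}}]\label{source}
Consider a left--continuous t--norm $\ast$ and a closed upward and arc--receptive class $\mathcal R$ of fuzzy relations. Suppose that

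(H) being a $\ast$--compatible extension is a transitive relation on $\mathcal R$.

\noindent Then every $\ast$--transitive $R\in\mathcal R$ has a total, $\ast$--transitive and $\ast$--compatible extension in $\mathcal R$.
\end{theorem}

The other extension theorem of that paper, \cite[Theorem 4.20]{georgescu}, is the case of the G\"odel t--norm $\ast=\min$, where (H) is automatic. None of these results is used in our proofs.

\section{Preliminaries on fuzzy relations}

A \emph{t--norm} is a commutative, associative and nondecreasing operation $\ast$ on $[0,1]$ with unit $1$; in particular $s\ast t\le s$. From now on $\ast$ is a fixed \emph{left--continuous} t--norm, so that $(\bigvee_i s_i)\ast t=\bigvee_i(s_i\ast t)$.

A \emph{fuzzy relation} on a non--empty set $X$ is a map $Q:X^2\to[0,1]$. Inclusion, union and intersection stand for the pointwise order, supremum and infimum. We call $Q$

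$\bullet$ \emph{reflexive} (resp.\ \emph{irreflexive}) if it is $1$ (resp.\ $0$) on the diagonal;

$\bullet$ \emph{$\ast$--transitive} if $Q(a,b)\ast Q(b,c)\le Q(a,c)$ for all $a,b,c$;

$\bullet$ \emph{total} if no distinct $x,y$ satisfy $Q(x,y)=Q(y,x)=0$.

The intersection of all $\ast$--transitive relations including $Q$ is the least such relation and is written $T(Q)$. We write $Q[x,y]$ for $Q$ with its value at $(x,y)$ raised to $1$, and $\overline Q$ for $Q$ with all its diagonal values raised to $1$. If $Q$ is $\ast$--transitive then so is $\overline Q$, because the required inequality is trivial when two of $a,b,c$ coincide.

\begin{definition}[\cite{georgescu}]
A fuzzy relation $Q\supseteq R$ is a $\ast$--compatible extension of $R$ if
\begin{equation}\label{comp}
Q(a,b)\ast R(b,a)\le R(a,b)\qquad\text{for all }a,b\in X.
\end{equation}
If this holds for $Q=T(R)$, then $R$ is called $\ast$--consistent.
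\end{definition}

In \cite{georgescu} condition (\ref{comp}) is written $Q(a,b)\le R(b,a)\to R(a,b)$. The two forms agree, since the residuum is characterized by $r\le s\to t\iff r\ast s\le t$. Clearly $Q=R$ satisfies (\ref{comp}), so every $\ast$--transitive relation is $\ast$--consistent.

\begin{definition}
A class $\mathcal R$ of fuzzy relations on $X$ is closed upward if it contains the union of each of its non--empty chains. It is arc--receptive if $T(Q[x,y])\in\mathcal R$ whenever $Q\in\mathcal R$ is $\ast$--transitive, $x\ne y$ and $Q(x,y)=Q(y,x)=0$.
\end{definition}

\begin{remark}
In \cite{duggan} and \cite{georgescu}, arc--receptivity asks for $T(Q[x,y])\in\mathcal R$ as soon as a specified one of the two values vanishes. Every class which is arc--receptive in that sense is so in ours.
\end{remark}

\section{The extension theorem revisited}

We first record the effect of adding one arc.

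\begin{proposition}\label{arc}
Let $Q$ be $\ast$--transitive, $x\ne y$, $Q(y,x)=0$ and $Q'=T(Q[x,y])$. Then for all $a,b\in X$:

(i) $Q'(a,b)\le Q(a,b)\vee N(a,b)$, where $N(a,b)=\overline Q(a,x)\ast\overline Q(y,b)$;

(ii) $Q'(a,b)\ast t=Q(a,b)\ast t$ whenever $0\le t\le\overline Q(b,a)$.
\end{proposition}

\begin{proof}
(i) Each of the products
\[
Q(a,b)\ast N(b,c),\qquad N(a,b)\ast Q(b,c),\qquad N(a,b)\ast N(b,c)
\]
is at most $N(a,c)$: the first two because $\overline Q$ is $\ast$--transitive and includes $Q$, the third by dropping its two middle factors. As $Q$ is $\ast$--transitive, it follows that $Q\cup N$ is too. Since $N(x,y)=1$, this relation includes $Q[x,y]$, hence $Q'$.

(ii) We have
\[
N(a,b)\ast t\le\overline Q(y,b)\ast\overline Q(b,a)\ast\overline Q(a,x)\le\overline Q(y,x)=0.
\]
Multiplying (i) by $t$ gives $Q'(a,b)\ast t\le Q(a,b)\ast t$, and $Q\subseteq Q'$ gives equality.
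\end{proof}

\begin{theorem}\label{main}
Let $\ast$ be a left--continuous t--norm and $\mathcal R$ a closed upward and arc--receptive class. Every $\ast$--consistent $R$ with $T(R)\in\mathcal R$, and in particular every $\ast$--transitive $R\in\mathcal R$, has a total, $\ast$--transitive and $\ast$--compatible extension in $\mathcal R$.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of $\ast$--transitive and $\ast$--compatible extensions of $R$ in $\mathcal R$. It contains $T(R)$. It also contains the union $U$ of any non--empty chain $(Q_i)$ in $\mathcal C$, because $R\subseteq U\in\mathcal R$ and, by left--continuity,
\begin{align}
U(a,b)\ast U(b,c)&=\textstyle\bigvee_{i,j}\,Q_i(a,b)\ast Q_j(b,c)\le U(a,c),\label{chain}\\
U(a,b)\ast R(b,a)&=\textstyle\bigvee_{i}\,Q_i(a,b)\ast R(b,a)\le R(a,b).\notag
\end{align}
In (\ref{chain}) we used the $\ast$--transitivity of the larger of $Q_i$, $Q_j$. By Zorn's Lemma, $\mathcal C$ has a maximal member $Q$.

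Suppose that $Q(x,y)=Q(y,x)=0$ for some $x\ne y$. The $\ast$--transitive relation $Q'=T(Q[x,y])$ belongs to $\mathcal R$ by arc--receptivity, and it strictly includes $Q$. Since $R\subseteq\overline Q$, Proposition \ref{arc} (ii) gives
\[
Q'(a,b)\ast R(b,a)=Q(a,b)\ast R(b,a)\le R(a,b).
\]
Thus $Q'\in\mathcal C$, against maximality. Hence $Q$ is total.
\end{proof}

Theorem \ref{main} contains Theorem \ref{source} and its G\"odel case, and it does not assume (H). The next example shows that (H) is a real restriction: it fails for a basic class under every t--norm other than $\min$.

\begin{example}\label{ex}
If $\ast\ne\min$, then $s\ast s<s$ for some $s$; otherwise $s=s\ast s\le s\ast t\le s$ whenever $s\le t$. On $X=\{x,y\}$ consider the reflexive and $\ast$--transitive relations
\[
R=\begin{pmatrix}1&s\\ s\ast s&1\end{pmatrix},\qquad
Q=\begin{pmatrix}1&s\\ s&1\end{pmatrix},\qquad
S=\begin{pmatrix}1&1\\ 1&1\end{pmatrix}.
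\]
Both extensions $R\subseteq Q$ and $Q\subseteq S$ are $\ast$--compatible. The extension $R\subseteq S$ is not, since $S(y,x)\ast R(x,y)=s>R(y,x)$.
\end{example}

\section{Particular cases}

A $\ast$--transitive relation is called a \emph{fuzzy strict partial order} if it is irreflexive, and a \emph{fuzzy preorder} if it is reflexive. The following versions of the theorems of Szpilrajn, Hansson and Suzumura are Theorems 5.2, 5.4 and 5.5 of \cite{georgescu} when $\ast=\min$.

\begin{theorem}\label{cases}
Let $\ast$ be any left--continuous t--norm.

(i) Every fuzzy strict partial order has a $\ast$--compatible extension which is a total fuzzy strict partial order.

(ii) Every fuzzy preorder has a $\ast$--compatible extension which is a total fuzzy preorder.

(iii) A fuzzy relation has a $\ast$--transitive and $\ast$--compatible extension iff it is $\ast$--consistent, and then the extension can be chosen total.
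\end{theorem}

\begin{proof}
The classes of fuzzy strict partial orders, of fuzzy preorders and of all $\ast$--transitive relations are closed upward, by the computation (\ref{chain}). They are arc--receptive, because Proposition \ref{arc} (ii) with $a=b$ and $t=1$ shows that $Q'$ and $Q$ have the same diagonal. Theorem \ref{main} now gives all the existence claims. For the converse in (iii), a $\ast$--transitive $Q\supseteq R$ includes $T(R)$, so (\ref{comp}) passes from $Q$ to $T(R)$.
\end{proof}

\section{Intersections of total extensions}

Open problem (1) of \cite{georgescu} asks for a fuzzy version of Theorem \ref{duggan}. Related intersection theorems were obtained by Stouti \cite[Theorem 3.1]{stouti} for finite Zadeh orders, and by Alcantud and D\'{\i}az \cite{alcantud} for fuzzy preorders, with extensions defined through a strict preference relation. For $\ast$--compatible extensions it suffices to choose the direction of the new arc in the proof of Theorem \ref{main}.

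\begin{theorem}\label{inter}
Let $\ast$ be a left--continuous t--norm, $\mathcal R$ a closed upward and arc--receptive class, and $R$ a $\ast$--consistent relation with $T(R)\in\mathcal R$. Then $T(R)$ is the intersection of the total, $\ast$--transitive and $\ast$--compatible extensions of $R$ in $\mathcal R$.
\end{theorem}

\begin{proof}
All these extensions include $T(R)$. It is therefore enough to find, for each $p\in X$, one of them which agrees with $T(R)$ on $\{p\}\times X$. Take $\mathcal C$ as in the proof of Theorem \ref{main}, and let $\mathcal C_p$ consist of its members which agree with $T(R)$ on $\{p\}\times X$. This set contains $T(R)$ and is closed upward, so it has a maximal member $Q$.

Suppose that $Q(x,y)=Q(y,x)=0$ for some $x\ne y$, and name the two points so that $\overline Q(p,x)\le\overline Q(p,y)$. As before, $Q'=T(Q[x,y])$ lies in $\mathcal C$ and strictly includes $Q$. For $b\ne p$,
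\[
\overline Q(p,x)\ast\overline Q(y,b)\le\overline Q(p,y)\ast\overline Q(y,b)\le\overline Q(p,b)=Q(p,b),
\]
so $Q'(p,b)=Q(p,b)$ by Proposition \ref{arc} (i). Also $Q'(p,p)=Q(p,p)$, by Proposition \ref{arc} (ii) with $t=1$. Thus $Q'\in\mathcal C_p$, against maximality. Hence $Q$ is total.
\end{proof}

\begin{remark}
For the class of fuzzy strict partial orders, Theorem \ref{inter} is a fuzzy Dushnik--Miller theorem. For the class of fuzzy preorders it is a fuzzy Donaldson--Weymark theorem.
\end{remark}

\section{Conclusions}

For an arbitrary left--continuous t--norm, the results above are the following.

(a) The main theorem of \cite{georgescu} follows from Zorn's Lemma and Proposition \ref{arc}. The path formula, the case analysis on paths and the composition of compatible extensions (Lemma 3.6, the proof of Proposition 4.17 and Lemma 4.11 there) are not needed.

(b) Hypothesis (H) can be deleted, so the particular cases are no longer confined to the G\"odel t--norm.

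(c) The same argument, with the new arc suitably directed, proves the fuzzy form of Duggan's General Extension Theorem.

The linear order of $[0,1]$ was used to direct the arc in Theorem \ref{inter}. We leave open the question of which complete residuated lattices can replace $[0,1]$ in that theorem.

\begin{thebibliography}{99}

\bibitem{alcantud} J. C. R. Alcantud, S. D\'{\i}az, Fuzzy preorders: conditional extensions, extensions and their representations, \emph{Fuzzy Optimization and Decision Making} 15 (2016), 371--396.

\bibitem{bodenhofer} U. Bodenhofer, F. Klawonn, A formal study of linearity axioms for fuzzy orderings, \emph{Fuzzy Sets and Systems} 145 (2004), 323--354.

\bibitem{donaldson} D. Donaldson, J. A. Weymark, A quasiordering is the intersection of orderings, \emph{Journal of Economic Theory} 78 (1998), 382--387.

\bibitem{duggan} J. Duggan, A general extension theorem for binary relations, \emph{Journal of Economic Theory} 86 (1999), 1--16.

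\bibitem{dushnik} B. Dushnik, E. W. Miller, Partially ordered sets, \emph{American Journal of Mathematics} 63 (1941), 600--610.

\bibitem{georgescu} I. Georgescu, Compatible extensions and consistent closures: a fuzzy approach, arXiv:1705.07961 (2017).

\bibitem{hansson} B. Hansson, Choice structures and preference relations, \emph{Synthese} 18 (1968), 443--458.

\bibitem{hohle} U. H\"ohle, N. Blanchard, Partial ordering in $L$--underdeterminate sets, \emph{Information Sciences} 35 (1985), 133--144.

\bibitem{stouti} A. Stouti, A constructive method for linear extensions of Zadeh's fuzzy order, arXiv:1604.05128 (2016).

\bibitem{suzumura} K. Suzumura, Remarks on the theory of collective choice, \emph{Economica} 43 (1976), 381--390.

\bibitem{szpilrajn} E. Szpilrajn, Sur l'extension de l'ordre partiel, \emph{Fundamenta Mathematicae} 16 (1930), 386--389.

\bibitem{zadeh} L. A. Zadeh, Similarity relations and fuzzy orderings, \emph{Information Sciences} 3 (1971), 177--200.

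\end{thebibliography}

\end{document}
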